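\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{eg}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Short Proofs of Equivalence and Convergence for the\\ Surrogate Value Function Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
The surrogate value function formulation of Xu, Dai, Liu and Ma turns a bilevel program into a single-level problem by comparing the follower's response with a reference Karush--Kuhn--Tucker (KKT) point. They show that the two problems are equivalent, and that a smoothing barrier augmented Lagrangian scheme converges to solutions and Clarke stationary points of the surrogate problem. We give short, self-contained proofs of these results under the original hypotheses. Both directions of the equivalence follow from one product formula for the feasible region. Convergence of stationary points follows from a substitution that removes the square roots and the penalty parameter from the smoothed problem while leaving its feasible points and multipliers unchanged. No derivative of a smoothing function has to be computed. The substitution also shows that, for a convex lower level problem, the limits are strongly stationary.

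\medskip
\noindent{\bf Key Words.} Bilevel optimization, surrogate value function, smoothing, Clarke stationarity.

\section{Introduction}
In a bilevel program a leader chooses $x$, and a follower responds by solving a problem that depends on $x$. We study
\[
({\rm BP})\qquad \min_{x,y}\ F(x,y)\quad{\rm s.t.}\quad y\in S(x),
\]
where $S(x)$ consists of the global minimizers of
\[
({\rm P}_x)\qquad \min_y\ f(x,y)\quad{\rm s.t.}\quad y\in Y(x):=\{y: g(x,y)\le 0\}.
\]
The functions $F,f:\R^d\times\R^l\to\R$ and $g:\R^d\times\R^l\to\R^m$ are $C^1$. The stationarity conditions of \cite{xdlm} involve the derivatives of $\nabla_2f$ and $\nabla_2g$, the gradients in the second argument. These gradients are also taken to be $C^1$ whenever stationarity is discussed.

Several single-level models of (BP) are in use. The value function formulation \cite{out,yz} imposes $y\in Y(x)$ and $f(x,y)\le V(x):=\inf_{v\in Y(x)}f(x,v)$. It is exact, but $V$ is known only implicitly. The KKT formulation is explicit, but it needs multipliers at $y$ itself and may have additional local solutions \cite{dd}. Duality-based models \cite{llzz,llz} replace $V$ by the objective of a Wolfe or Mond--Weir dual.

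Xu, Dai, Liu and Ma \cite{xdlm} replace $V(x)$ by the value of $f$ at a KKT point of $({\rm P}_x)$. With $K(x)$ denoting the set of KKT pairs, their surrogate value function (SVF) formulation reads
\[
({\rm SVF})\qquad \min_{x,y,u,s}\ F(x,y)\quad{\rm s.t.}\quad f(x,y)\le f(x,u),\quad g(x,y)\le0,\quad (u,s)\in K(x).
\]
They solve it by the smoothing barrier augmented Lagrangian (SBAL) method of \cite{ld,ldh}. Their central result has two parts: SVF is equivalent to (BP) \cite[Theorem 3.1]{xdlm}, and SBAL converges to solutions and Clarke stationary points of SVF \cite[Theorems 4.1 and 4.2]{xdlm}. We prove all three theorems and keep their numbers. The other results of \cite{xdlm} are neither used nor reproved.

Both parts have close predecessors. Equivalence theorems of the same shape appear in \cite{llzz,llz}, and the effect of auxiliary variables on minimizers is studied in general in \cite{bm}. Limits of stationary points under smoothing or relaxation of complementarity constraints are analyzed in \cite{bs,fjq,fp,sch}. The zeros of the SBAL equations are known to satisfy the perturbed KKT system \cite{ld,xdlw}, and the link between these equations and Chen--Harker--Kanzow--Smale smoothing \cite{ch} is described in \cite{ddlz}.

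Knowing the zeros is not enough for a theorem whose hypothesis concerns multipliers, because multipliers depend on how the constraints are written. Our main observation is that, in suitable coordinates, the SBAL constraint \emph{functions} are exactly
\[
\nabla_2f(x,u)+\sum_{i=1}^m s_i\nabla_2g_i(x,u)\qquad\text{and}\qquad g_i(x,u)+\frac{r}{s_i},\quad i=1,\dots,m,
\]
where $r$ is the smoothing parameter. The new coordinate is the usual multiplier update of augmented Lagrangian methods. The underlying parametrization of a complementary pair by its difference is familiar from normal maps \cite{rob}.

This paper makes three contributions.
\begin{itemize}
\item[(i)] We obtain the local and global equivalence, in both directions, from one formula for the feasible region. The inequality behind the formula is classical and is also used in \cite{xdlm}, so the gain here is one of economy.
\item[(ii)] We replace the longest proof in \cite{xdlm}, that of convergence to Clarke stationary points, by a substitution and a passage to the limit. The penalty parameters may be arbitrary positive numbers.
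\item[(iii)] We deduce that the limits are strongly stationary when the lower level problem is convex.
\end{itemize}

Section 2 fixes the stationarity concepts and gives an example. Section 3 treats the equivalence and Section 4 the convergence. Section 5 compares the proofs with earlier ones, and Section 6 concludes.

Throughout, $w:=(x,y,u,s)$, vector inequalities are componentwise, and $i$ runs over $1,\dots,m$. The feasible regions of (BP) and SVF are $\cF$ and $\cF_S$. A point \emph{solves a problem on} a set $U$ if it minimizes the objective over the feasible points in $U$.

\section{Preliminaries and an Example}
We first write the stationarity conditions without index sets. An example then shows why the form of the smoothed constraints matters.

\subsection{Stationarity Concepts}
Put $L(x,u,s):=f(x,u)+s^Tg(x,u)$ and $c(x,y,u):=\big(f(x,y)-f(x,u),\,g(x,y)\big)\in\R^{m+1}$. For $r\ge0$ let
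\begin{equation}\label{Kr}
K_r(x):=\{(u,s):\ \nabla_2L(x,u,s)=0,\ s\ge0,\ g(x,u)\le0,\ s_ig_i(x,u)=-r\ \text{for all } i\}.
\end{equation}
Thus $K(x)=K_0(x)$, and $w\in\cF_S$ means that $c(x,y,u)\le0$ and $(u,s)\in K(x)$. For multipliers $\lambda=(\lambda_0,\dots,\lambda_m)$, $\mu\in\R^l$ and $\beta\in\R^m$, define
\[
\cL(w):=F(x,y)+\lambda^Tc(x,y,u)+\mu^T\nabla_2L(x,u,s)+\beta^Tg(x,u),\qquad
\nu_i:=\frac{\partial\cL}{\partial s_i}=\nabla_2g_i(x,u)^T\mu .
\]

\begin{defn}\label{def}
A point $w\in\cF_S$ is Clarke stationary (C-stationary) if some $(\lambda,\mu,\beta)$ satisfies
\begin{gather}
\nabla_{(x,y,u)}\cL(w)=0,\qquad \lambda\ge0,\qquad \lambda^Tc(x,y,u)=0,\label{st1}\\
\beta_ig_i(x,u)=0,\qquad s_i\nu_i=0,\qquad \beta_i\nu_i\ge0\qquad\text{for all } i.\label{st2}
\end{gather}
It is strongly stationary (S-stationary) if, in addition, $\beta_i,\nu_i\ge0$ whenever $s_i=g_i(x,u)=0$.
\end{defn}

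These are the standard notions \cite{ss}, and they agree with \cite[Definition 2.1]{xdlm} for $\mu_\phi=\mu$ and $\mu^g=\beta$. The three blocks of the gradient in \eqref{st1} are equations (2.1)--(2.3) there, since inactive constraints have zero coefficients. The two equalities in \eqref{st2} are condition (2.4) there. The inequality is condition (2.5) there when $s_i=g_i(x,u)=0$, and it follows from the equalities for every other $i$.

\subsection{An Illustrative Example}
\begin{eg}\label{ex}
Let $d=l=m=1$, $F=-x$, $f=\frac13y^3-\frac12y^2+xy$ and $g=-y$. Replace $K(x)$ by $K_r(x)$ in SVF. For $0<\tau<\frac12$ and $r=\tau^2(1-2\tau)$, the point
\[
x=2\tau-3\tau^2,\qquad y=u=\tau,\qquad s=\tau(1-2\tau)
\]
is feasible. If the last equation in \eqref{Kr} is written as $g+r/s=0$, this is a KKT point with the unique multipliers $\lambda=0$, $\mu=1$, $\beta=2\tau-1$. They stay bounded as $\tau\to0$. If the same equation is written as $sg+r=0$, its multiplier becomes $-1/\tau$, which is unbounded.

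The points tend to the origin, where \eqref{st1} forces $\mu=1$ and $\beta=\nu=-1$. The origin is therefore C-stationary but not S-stationary.
\end{eg}

The example suggests working with $g_i+r/s_i$. Section 4 shows that this is the SBAL constraint itself, written in other coordinates.

\section{Equivalence of SVF and the Bilevel Program}
We use the pseudoconvexity hypothesis of \cite[Assumption 3.1]{xdlm}.

\begin{ass}\label{pc}
For all $x$, all $(u,s)\in K(x)$ and all $v\in Y(x)$, the inequality $(v-u)^T\nabla_2L(x,u,s)\ge0$ implies $L(x,v,s)\ge L(x,u,s)$.
\end{ass}

\begin{thm}\label{equiv}
Under Assumption \ref{pc},
\begin{equation}\label{prod}
\cF_S=\{(x,y,u,s):\ y\in S(x),\ (u,s)\in K(x)\}.
\end{equation}
Moreover, the following hold for every $U\subseteq\R^{d+l}$ and $\bar w=(\bar x,\bar y,\bar u,\bar s)$.
\begin{itemize}
\item[\rm(i)] If $(\bar x,\bar y)$ solves {\rm(BP)} on $U$ and $(\bar u,\bar s)\in K(\bar x)$, then $\bar w$ solves SVF on $U\times\R^{l+m}$.
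\item[\rm(ii)] If $\bar w$ solves SVF on $U\times\R^{l+m}$ and $K(x)\ne\emptyset$ for all $(x,y)\in\cF\cap U$, then $(\bar x,\bar y)$ solves {\rm(BP)} on $U$.
\end{itemize}
\end{thm}
\begin{proof}
Let $(u,s)\in K(x)$. Since $\nabla_2L(x,u,s)=0$, every $v\in Y(x)$ satisfies
\begin{equation}\label{suff}
f(x,v)\ge L(x,v,s)\ge L(x,u,s)=f(x,u).
\end{equation}
Hence $f(x,u)=V(x)$, and $c(x,y,u)\le0$ says exactly that $y\in S(x)$. This proves \eqref{prod}, which shows in particular that $\bar w\in\cF_S$ in (i). Deleting $(u,s)$ preserves the objective and, by \eqref{prod}, maps $\cF_S\cap(U\times\R^{l+m})$ into $\cF\cap U$. This gives (i). Under the hypothesis of (ii) the map is onto, which gives (ii).
\end{proof}

Taking for $U$ a neighborhood of $(\bar x,\bar y)$, or the whole space, yields all the local and global assertions of \cite[Theorem 3.1]{xdlm}.

\begin{remark}\label{nec}
The conclusion of \eqref{suff}, that KKT points solve the lower level problem, is itself a special case of (ii). Suppose that $K(x)\neq\emptyset$ whenever $S(x)\neq\emptyset$. Given $(\bar u,\bar s)\in K(\bar x)$, take $F=\|x-\bar x\|^2+\|y-\bar u\|^2$. Then $(\bar x,\bar u,\bar u,\bar s)$ solves SVF, and (ii) asserts that $\bar u\in S(\bar x)$. Every proof of the theorem therefore establishes this fact.
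\end{remark}

\section{Convergence of the SBAL Approximation}
We recall the smoothed problems of \cite[Section 4]{xdlm}. For $r,\rho>0$ put $t_i:=\rho s_i+g_i(x,u)$ and
\begin{equation}\label{zk}
z_i:=\tfrac12\Big(\sqrt{t_i^2+4r\rho}-t_i\Big),\qquad \kappa_i:=\tfrac12\Big(\sqrt{t_i^2+4r\rho}+t_i\Big).
\end{equation}
These are positive $C^1$ functions of $w$ with $z_i\kappa_i=r\rho$ and $\kappa_i-z_i=t_i$. The smoothed problem is
\[
({\rm SVF}_{r,\rho})\qquad
\begin{aligned}[t]
\min_w\quad & F(x,y)\\
{\rm s.t.}\quad & c(x,y,u)\le0,\quad \phi(w):=\nabla_2L(x,u,\kappa/\rho)=0,\quad \psi(w):=z+g(x,u)=0.
\end{aligned}
\]
Its Lagrangian is $\Lambda:=F+\lambda^Tc+\mu^T\phi+\beta^T\psi$. A feasible point is \emph{stationary} with multipliers $(\lambda,\mu,\beta)$ if $\nabla\Lambda=0$, $\lambda\ge0$ and $\lambda^Tc=0$ there.

The next lemma removes $z$, $\kappa$ and $\rho$ from the analysis.

\begin{lemma}\label{key}
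A point $w$ is feasible for $({\rm SVF}_{r,\rho})$ if and only if $c(x,y,u)\le0$ and $(u,s)\in K_r(x)$. Such a point is stationary with multipliers $(\lambda,\mu,\beta)$ if and only if \eqref{st1} holds and
\begin{equation}\label{nu}
\nu_i=r\beta_i/s_i^2\qquad\text{for all } i.
\end{equation}
\end{lemma}
\begin{proof}
On $\Omega:=\{w:s>0\}$ define
\[
h_i(w):=g_i(x,u)+r/s_i,\qquad T(w):=\big(x,\,y,\,u,\,s-h(w)/\rho\big).
\]
Then $t_i\circ T=\rho s_i-r/s_i$, so at $T(w)$ the square root in \eqref{zk} equals $\rho s_i+r/s_i$. Thus $\kappa_i\circ T=\rho s_i$ and $z_i\circ T=r/s_i$, and therefore
\begin{equation}\label{pull}
\phi\circ T=\nabla_2L,\qquad \psi\circ T=h,\qquad \Lambda\circ T=\cL+r\sum_{i=1}^m\frac{\beta_i}{s_i}.
\end{equation}
The map $T:\Omega\to\R^{d+2l+m}$ has the $C^1$ inverse $w\mapsto(x,y,u,\kappa/\rho)$. Indeed, $\kappa\circ T=\rho s$, and the last component of $T(x,y,u,\kappa/\rho)$ is $(\kappa-g(x,u)-z)/\rho=s$.

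Now $T$ fixes every zero of $h$. By \eqref{pull}, the zeros of $(\phi,\psi)$ are thus the zeros of $(\nabla_2L,h)$ in $\Omega$, that is, the points with $(u,s)\in K_r(x)$. At such a point $T(w)=w$, so $\nabla\Lambda(w)=0$ if and only if $\nabla(\Lambda\circ T)(w)=0$. By \eqref{pull}, this means $\nabla_{(x,y,u)}\cL(w)=0$ and \eqref{nu}.
\end{proof}

In the rest of the section, $r_k>0$ tends to zero and $\rho_k>0$ is arbitrary. This includes the case $\rho_k\to\bar\rho>0$ treated in \cite{xdlm}. By Lemma \ref{key} and continuity in \eqref{Kr},
\begin{equation}\label{closed}
w^k\ \text{feasible for}\ ({\rm SVF}_{r_k,\rho_k}),\quad w^k\to\bar w\qquad\Longrightarrow\qquad \bar w\in\cF_S.
\end{equation}

Convergence of solutions requires the smoothed equations to be solvable. The following is \cite[Assumption 4.1]{xdlm}, stated at the points where it is applied there.

\begin{ass}\label{ne}
For every $(x,y,u,s)\in\cF_S$ and all $r,\rho>0$, the system $\phi=0$, $\psi=0$ has a solution with the same $x$.
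\end{ass}

\begin{thm}\label{sol}
Let Assumptions \ref{pc} and \ref{ne} hold, and let $w^k$ solve $({\rm SVF}_{r_k,\rho_k})$. Then every accumulation point $\bar w$ of $\{w^k\}$ solves SVF.
\end{thm}
\begin{proof}
Let $(x,y,u,s)\in\cF_S$. By Assumption \ref{ne} and Lemma \ref{key}, there is $(u',s')\in K_{r_k}(x)$. Since $y\in S(x)$ by \eqref{prod} and $u'\in Y(x)$, the point $(x,y,u',s')$ is feasible for $({\rm SVF}_{r_k,\rho_k})$. Hence $F(x^k,y^k)\le F(x,y)$ for all $k$, so $F(\bar x,\bar y)\le F(x,y)$. Finally, $\bar w\in\cF_S$ by \eqref{closed}.
\end{proof}

Convergence of stationary points needs neither assumption.

\begin{thm}\label{stat}
Let $w^k$ be a stationary point of $({\rm SVF}_{r_k,\rho_k})$, and suppose that the multipliers $(\lambda^k,\mu^k,\beta^k)$ are bounded. Then every accumulation point $\bar w$ of $\{w^k\}$ is C-stationary for SVF.
\end{thm}
\begin{proof}
By Lemma \ref{key} and the equation $r=-s_ig_i(x,u)$, each $w^k$ and its multipliers satisfy \eqref{st1} and
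\begin{equation}\label{free}
\beta_i\nu_i\ge0,\qquad s_i\nu_i=-\beta_ig_i(x,u)\qquad\text{for all } i.
\end{equation}
These are closed conditions that involve neither $r$ nor $\rho$. Passing to a subsequence along which $w^k\to\bar w$ and the multipliers converge, we see that they hold at $\bar w$. By \eqref{closed}, $\bar w\in\cF_S$, so $\bar s_i=0$ or $g_i(\bar x,\bar u)=0$. One side of the equality in \eqref{free} therefore vanishes at $\bar w$, and hence both do. This is \eqref{st2}.
\end{proof}

By Example \ref{ex} and Lemma \ref{key}, the limit need not be S-stationary. For a convex lower level problem, however, \eqref{nu} yields this stronger conclusion.

\begin{corollary}\label{strong}
In Theorem \ref{stat}, suppose also that $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex for every $x$. Then $\bar w$ is S-stationary.
\end{corollary}
\begin{proof}
Fix $k$ and omit it from the notation. Put $\eta_i:=\beta_i/s_i$ and $H:=\nabla^2_{22}L(x,u,s)$, which is positive semidefinite. Since $\nabla_2L(x,u,s)=0$, the equation $\nabla_u\cL=0$ reads
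\[
H\mu+\sum_{i=1}^m(\beta_i+\lambda_0s_i)\nabla_2g_i(x,u)=0.
\]
Taking the inner product with $\mu$ and using \eqref{nu} gives $\mu^TH\mu+r\sum_i\eta_i(\eta_i+\lambda_0)=0$. Hence $\|\eta\|^2\le-\lambda_0\sum_i\eta_i$, and $\|\eta\|\le\sqrt m\,\lambda_0$ is bounded in $k$. It follows that $\beta_i=\eta_is_i$ and $\nu_i=-\eta_ig_i(x,u)$ both tend to zero along the subsequence above whenever $\bar s_i=g_i(\bar x,\bar u)=0$.
\end{proof}

\section{Comparison with Existing Proofs}
\emph{Equivalence.} Inequality \eqref{suff} is the classical sufficiency argument for the KKT conditions. It appears in \cite[Theorem 2.1]{llzz} and in \cite[(3.1)]{xdlm}, and by Remark \ref{nec} its conclusion cannot be avoided. We claim no new idea for this step. In \cite{xdlm} it is applied at a point of $S(x)$ whose existence has not yet been shown; testing all $v\in Y(x)$ removes that need. Recording the outcome as the identity \eqref{prod} then replaces the separate verifications of the two directions by one projection, in the spirit of \cite{bm}.

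\emph{Convergence of solutions.} The comparison point in Theorem \ref{sol} is the one used in \cite{xdlm}. The description of the feasible points, which is stated there without proof, comes here from Lemma \ref{key}.

\emph{Convergence of stationary points.} Here the argument is different. The proof in \cite{xdlm} starts from four formulas for the derivatives of $z_i$ and $\kappa_i$ and expands the four blocks of the KKT system. It uses the $s$-block to eliminate the quotients by $z_i+\kappa_i$ from two other blocks, and then finds the limits of $z_i$ and $\kappa_i$ on the different index sets, using $\bar\rho>0$. This takes eleven numbered relations.

Identity \eqref{pull} makes these steps unnecessary. It says that, in the new coordinates, the smoothed Lagrangian differs from $\cL$ by a function of $s$ alone. The equations in $x$, $y$ and $u$ thus hold exactly for every $r$ and are never expanded. The only derivative of the smoothing term that we compute is that of $1/s_i$.

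The sign argument in \eqref{free} is the usual source of C-stationarity, as in \cite{sch,xdlm}. The convergence theorem of \cite{sch} does not provide a shortcut to Theorem \ref{stat}. It concerns constraints in product form and assumes a linear independence constraint qualification, which is not among the present hypotheses. Moreover, Example \ref{ex} shows that passing to the product form can destroy the boundedness of the multipliers.

\section{Conclusion}
The equivalence and convergence theorems for SVF follow from two identities, \eqref{prod} for the feasible region and \eqref{pull} for the smoothed Lagrangian. The second also shows that the penalty parameter has no effect on the feasible points, stationary points or multipliers of the smoothed problems. For convex lower level problems, it improves Clarke stationarity of the limits to strong stationarity.

\begin{thebibliography}{99}\small
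\bibitem{bm} M. Benko and P. Mehlitz, On implicit variables in optimization theory, arXiv:2008.08677.
\bibitem{bs} G. Bouza and G. Still, Mathematical programs with complementarity constraints: convergence properties of a smoothing method, Math. Oper. Res. 32 (2007), 467--483.
\bibitem{ch} B. Chen and P. T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM J. Matrix Anal. Appl. 14 (1993), 1168--1190.
\bibitem{ddlz} Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.
\bibitem{dd} S. Dempe and J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, Math. Program. 131 (2012), 37--48.
\bibitem{fjq} F. Facchinei, H. Jiang and L. Qi, A smoothing method for mathematical programs with equilibrium constraints, Math. Program. 85 (1999), 107--134.
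\bibitem{fp} M. Fukushima and J.-S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, Technical Report 99005, Kyoto University, 1999.
\bibitem{llzz} Y. Li, G.-H. Lin, J. Zhang and X. Zhu, A novel approach for bilevel programs based on Wolfe duality, arXiv:2302.06838.
\bibitem{llz} Y.-W. Li, G.-H. Lin and X. Zhu, Solving bilevel programs based on lower-level Mond-Weir duality, arXiv:2306.15149.
\bibitem{ld} X.-W. Liu and Y.-H. Dai, A globally convergent primal-dual interior-point relaxation method for nonlinear programs, Math. Comp. 89 (2020), 1301--1329.
\bibitem{ldh} X.-W. Liu, Y.-H. Dai and Y.-K. Huang, A primal-dual interior-point relaxation method with global and rapidly local convergence for nonlinear programs, Math. Methods Oper. Res. 96 (2022), 351--382.
\bibitem{out} J. V. Outrata, On the numerical solution of a class of Stackelberg problems, Z. Oper. Res. 34 (1990), 255--277.
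\bibitem{rob} S. M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992), 691--714.
\bibitem{ss} H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, Math. Oper. Res. 25 (2000), 1--22.
\bibitem{sch} S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, SIAM J. Optim. 11 (2001), 918--936.
\bibitem{xdlm} M. Xu, Y.-H. Dai, X.-W. Liu and M. Ma, A surrogate value function formulation for bilevel optimization, arXiv:2510.16818.
\bibitem{xdlw} M. Xu, Y.-H. Dai, X.-W. Liu and B. Wang, Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings, arXiv:2408.09661.
\bibitem{yz} J. J. Ye and D. L. Zhu, Optimality conditions for bilevel programming problems, Optimization 33 (1995), 9--27.
\end{thebibliography}
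\end{document}
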